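\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks]{hyperref}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Hop}{\mathbb{H}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\proj}{\mathsf{P}}
\newcommand{\sT}{\mathsf{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\err}{\mathsf{err}}
\newcommand{\feff}{f^{\mathrm{eff}}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\<}{\langle}
\renewcommand{\>}{\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator*{\argmin}{arg\,min}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
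\newtheorem{assumption}{Assumption}

\begin{document}

\title{Exact learning curves for convolutional kernels\\ with overlapping pooling and downsampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Pooling and downsampling are central to the performance of convolutional kernels. For pixels uniform on the hypercube, Misiakiewicz and Mei computed the test error of kernel ridge regression without pooling and with global pooling, for generic kernels, polynomially large patches, and sample sizes away from the learning thresholds. They left overlapping local pooling open. We determine the test error for arbitrary pooling width and stride at most that width, by a non-asymptotic bound that also holds at the thresholds. With a ridge bounded below, it applies to every positive semidefinite inner-product patch kernel, every patch size $q<d/2$, and up to $\exp(d^c)$ samples, where $d$ is the number of pixels. It includes interpolation when the spectrum has enough mass in its tail. For small patches it extends to arbitrary independent pixels. We deduce the predicted gain of a factor $\omega$ in sample complexity from pooling of width $\omega$, and explicit curves at each threshold. We also show that the conjectured harmlessness of downsampling holds for strides much smaller than the patch, and fails in general.
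\end{abstract}

\tableofcontents

\section{Introduction}

Convolutional networks combine local filters with pooling and downsampling. Their tangent kernels inherit these operations, and pooling has a large effect on the accuracy of such kernels on images \cite{li,bietti}. Kernels therefore offer a setting in which one can hope to compute exactly what each architectural choice does to the test error.

Let $x=(x_j)_{j\in\Z_d}$ be a cyclic signal, and let $x_{(k)}=(x_{k-q+1},\ldots,x_k)$ be the patch of size $q$ ending at $k$. Throughout, $2q<d$. One convolution layer followed by a linear pooling layer gives a kernel
\begin{equation}\label{eq:H}
H(x,x')=\sum_{k,k'\in\Z_d}W_{kk'}\,h\big(\<x_{(k)},x'_{(k')}\>/q\big),\qquad W\succeq0,\quad \Tr W=1 .
\end{equation}
Averaging over windows of width $\omega\le d$, and keeping one window in $\Delta$ for a divisor $\Delta$ of $d$, corresponds to
\begin{equation}\label{eq:W}
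W_{\omega,\Delta}=\frac{\Delta}{d\omega}\sum_{i\in[d/\Delta]}\mathbf 1_{i\Delta+[\omega]}\mathbf 1_{i\Delta+[\omega]}^{\sT}.
\end{equation}

We observe i.i.d.\ copies $(x_i,y_i)_{i\le n}$ of a pair $(x,y)$, and put $f_\star(x)=\E[y|x]$ and $\sigma^2=\E(y-f_\star(x))^2$. Writing $\cH$ for the reproducing kernel Hilbert space (RKHS) of $H$, kernel ridge regression (KRR) and its test error are
\[
\hat f_\lambda=\argmin_{f\in\cH}\Big\{\sum_{i\le n}(y_i-f(x_i))^2+\lambda\|f\|_{\cH}^2\Big\},\qquad R=\|f_\star-\hat f_\lambda\|_{L^2}^2 .
\]
For $\lambda=0$ we take the limit $\lambda\downarrow0$.

Misiakiewicz and Mei \cite{MM} diagonalized the kernels \eqref{eq:H}--\eqref{eq:W} for $x$ uniform on $\{\pm1\}^d$. Their picture is that translation-invariant local polynomials of degree $s$ are learned at the threshold
\[
n_s:=(d/\omega)\,q^{s-1}.
\]
Their sharp asymptotics \cite[Theorems 7 and 8]{MM} establish it for $\omega=1$ and $\omega=d$: when $n_sq^{\delta}\le n\le n_{s+1}q^{-\delta}$, KRR is a deterministic shrinkage of $f_\star$, up to a vanishing additive error. These theorems require $q\ge d^\delta$ and a genericity condition on $h$, with a further differentiability condition for $\omega=d$. For $1<\omega<d$ the eigenvalues of different degrees interlace, and \cite{MM} analyzes a different kernel, built from disjoint cyclic segments. That paper conjectures that this substitution is unnecessary, and that downsampling with $\Delta\le\omega$ does not affect the learning of low-frequency functions.

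\subsection{Summary of main results}

We prove one formula for the test error of all the kernels \eqref{eq:H}, and then evaluate it for \eqref{eq:W}.

\begin{description}
\item[Test error at every sample size.] KRR is a shrinkage of $f_\star$ plus a fluctuation whose norm we compute (Theorem~\ref{thm:main}). With a ridge bounded below, there is no excluded range of $n$ around the thresholds, no lower bound on $q$, and no condition on $h$ beyond positive semidefiniteness and a normalization. The error is measured relative to the residual rather than the target. For patches of size at most a small power of $d$, the hypercube and the inner-product form of the patch kernel can both be dropped (Theorem~\ref{thm:general}).

\item[Average pooling.] The shrinkage law of \cite{MM} holds for the overlapping kernel itself, for all $\Delta\le\omega\le d$ and whenever $n_s\ll n\ll n_{s+1}$ (Theorem~\ref{thm:between}). At $n\sim\alpha n_s$ we give the limiting test error explicitly (Theorem~\ref{thm:critical}). \textit{Overlapping pooling gains the factor $\omega$, but its learning curve differs from that of disjoint windows.}

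\item[Downsampling.] A stride $\Delta\ll q$ does not change the limiting curve. If $q\ll\Delta$ and $\omega/\Delta$ tends to a non-integer, a fixed fraction of each centered invariant target lies outside the RKHS. \textit{The stride must be compared with the patch size as well as with the pooling width.}
\end{description}

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|c|c|c|c|}
\hline
 & $\Delta\ll q$ & $q\ll\Delta=\omega$ & $q\ll\Delta=2\omega/3$\\ \hline
Fraction of the signal that is never fitted & $0$ & $0$ & $1/10$\\ \hline
Order of the error due to noise, $\alpha$ large & $\alpha^{-1/2}$ & $\alpha^{-1}$ & $\alpha^{-1}$\\ \hline
\end{tabular}
\caption{Learning a centered invariant polynomial of degree $s$ from $n\sim\alpha n_s$ samples, in the setting of Theorem~\ref{thm:critical}.}\label{tab}
\end{table}

Section~\ref{sec:main} states the results and Section~\ref{sec:disc} discusses their limits. All proofs are in the appendices.

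\subsection{Related work}

The shrinkage description of KRR, and the fact that small eigenvalues act as an extra ridge, come from \cite{GMMM,MMM}. They were applied to invariant kernels in \cite{inv} and to convolutional kernels in \cite{MM,xiao}. The closest result at a threshold is that of Xiao, Hu, Misiakiewicz, Lu and Pennington \cite{XHMLP}. Their convolutional theorem concerns disjoint independent patches without pooling, and averages over random isotropic targets. Favero, Cagnetta and Wyart \cite{FCW} obtained learning curves at fixed patch size using methods from physics. The literature on aliasing in networks \cite{zhang} describes the mechanism behind our negative result on downsampling. Exact dynamics for trained convolutional students are derived in \cite{MW}.

The risk formula that we establish is the usual Gaussian prediction \cite{CBP}. Cheng and Montanari \cite{CM} proved it for concentrated features. Misiakiewicz and Saeed \cite{MS} proved it under concentration of all quadratic forms of the leading features, together with a condition on the remaining ones, and verified these hypotheses on the sphere. The local laws of \cite{FMPW} also assume concentration of quadratic forms. To our knowledge these hypotheses have not been verified for overlapping pooling. For the full feature vector they can fail in our setting. Take $W=I/d$, $h(t)=\mathbf 1_{t=1}$ and $q\asymp d$. The features are then one-hot encodings of the patches, and a diagonal quadratic form of norm one equals $(q/d)x_1$.

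Our main new estimates, in Appendix~\ref{app:features}, control fourth moments and one special family of quadratic forms uniformly in the degree. The passage from these estimates to the risk adapts known tools: leave-one-out resolvent identities \cite{BZ}, an $L^2$ version of the contraction of Louart and Couillet \cite{LC}, and differentiation of a perturbed training objective, as in \cite{HL}.

\section{Main results}\label{sec:main}

Section~\ref{sec:op} describes the kernel operator. Section~\ref{sec:risk} gives the test error for general $W$, and Section~\ref{sec:pool} specializes to average pooling. Except in Theorem~\ref{thm:general}, $x$ is uniform on $\{\pm1\}^d$.

\subsection{Functions on the hypercube and the kernel operator}\label{sec:op}

Let $Y_S(x)=\prod_{j\in S}x_j$, and let $\proj_\ell$ be the projection onto the span of the $Y_S$ with $|S|=\ell$. A positive semidefinite inner-product kernel on $\{\pm1\}^q$ has an expansion $h(\<u,v\>/q)=\sum_{S}\xi_{|S|}Y_S(u)Y_S(v)$ with $\xi_\ell\ge0$. We rescale $h$ and $\lambda$ so that
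\[
\sum_{\ell=1}^q\mu_\ell\le1,\qquad\text{where }\mu_\ell:=\binom q\ell\xi_\ell .
\]

A \emph{pattern} is a set $S\subseteq\{-q+1,\ldots,0\}$ containing $0$. Let $\cC_\ell$ be the set of patterns of size $\ell$, and let $r(S)=q+\min S$ be the number of positions of $S$ within a patch. Since $2q<d$, the sets $S+j\subseteq\Z_d$ are distinct for distinct pairs $(S,j)$. Expanding \eqref{eq:H} as in \cite{MM} shows that the integral operator $\Hop$ of $H$ is block diagonal. The constants form one block. For $S\in\cC_\ell$, the span of $(Y_{S+j})_{j\in\Z_d}$ is a block with matrix
\begin{equation}\label{eq:block}
H^S=\xi_\ell\sum_{t=0}^{r(S)-1}W^{(t)},\qquad W^{(t)}_{jj'}:=W_{j+t,j'+t}.
\end{equation}
The operator vanishes on all other characters. We have $|\cC_\ell|=\binom{q-1}{\ell-1}$ and $\sum_{S\in\cC_\ell}\Tr H^S=\mu_\ell$.

\subsection{Test error at every sample size}\label{sec:risk}

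Suppose that $\lambda>0$ or $\operatorname{rank}\Hop>n$. Define $\kappa>0$ as the unique solution of the first equation below, and then $\chi\in[0,1)$ and $\feff$, by
\begin{equation}\label{eq:kappa}
n=\frac\lambda\kappa+\Tr\frac{\Hop}{\Hop+\kappa},\qquad
\chi=\frac1n\Tr\frac{\Hop^2}{(\Hop+\kappa)^2},\qquad
\feff=\frac{\Hop}{\Hop+\kappa}f_\star .
\end{equation}
The \emph{residual} is $z=y-\feff(x)$, so that $\|z\|_{L^2}^2=\|f_\star-\feff\|_{L^2}^2+\sigma^2$. Finally, put $\nu=\max_kW_{kk}$. For $W=W_{\omega,\Delta}$ with $\Delta\le\omega$, each site lies in at most $2\omega/\Delta$ windows, and so
\begin{equation}\label{eq:Wbounds}
\nu\le2/d,\qquad\|W\|_{\op}\le2\omega/d .
\end{equation}

\begin{theorem}[Test error of convolutional kernels]\label{thm:main}
There are absolute constants $c,C>0$ with the following property. Let $n\ge4$, $\eta\in(0,2]$, $y\in L^{2+\eta}$ and $\eps\in[1/n+\nu,1]$. Let $\tau$ be the sum of the eigenvalues of $\Hop$ that are at most $\eps/(n(n+q^2))$. Assume $\lambda+\tau>0$, and set
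\[
\Lambda=\Big(1+\frac1{\lambda+\tau}\Big)\log n,\qquad\err=C\Lambda^C\eps^{c\eta}.
\]
For each fixed function $\psi$ with $\|\psi\|_{L^2}\le1$, with probability at least $1-\err$,
\begin{align}
\Big|\,\|\hat f_\lambda-\feff\|_{L^2}-\sqrt{\tfrac{\chi}{1-\chi}}\,\|z\|_{L^2}\Big|+\big|\<\psi,\hat f_\lambda-\feff\>_{L^2}\big|&\le\err\cdot\|z\|_{L^{2+\eta}},\label{eq:main1}\\
\Big|\,R+\sigma^2-\frac{\|f_\star-\feff\|_{L^2}^2+\sigma^2}{1-\chi}\Big|&\le\err\cdot\|z\|_{L^{2+\eta}}^2 .\label{eq:main2}
\end{align}
\end{theorem}

Suppose that $\lambda$ is bounded below and $W=W_{\omega,\Delta}$ with $\Delta\le\omega$, and take $\eps=1/n+2/d$. Then $\err\to0$ as soon as $n,d\to\infty$ with $\log n\le d^{c'}$, where $c'>0$ depends only on $\eta$. The convergence is uniform in $h,q,\omega,\Delta$. The target need not be local or belong to $\cH$, and the noise may depend on $x$. When $\|z\|_{L^{2+\eta}}/\|z\|_{L^2}$ is bounded, \eqref{eq:main2} is a multiplicative approximation, however small the right-hand side of the risk formula is. The term $\tau$ allows $\lambda=0$.

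For small patches, locality alone is enough.

\begin{theorem}[Arbitrary independent pixels]\label{thm:general}
Let the pixels be independent, with arbitrary laws on a measurable space $\mathcal X$. In \eqref{eq:H}, replace $h(\<u,v\>/q)$ by any measurable positive semidefinite kernel $h(u,v)$ on $\mathcal X^q$ with separable RKHS and $h(u,u)\le1$. If $\lambda>0$, the conclusion of Theorem~\ref{thm:main} holds with $\eps=1/n+\nu$ and $\Lambda=q(1+1/\lambda)\log n$.
\end{theorem}

Both theorems are proved in Appendix~\ref{app:risk}.

\subsection{Local average pooling and downsampling}\label{sec:pool}

We now take $W=W_{\omega,\Delta}$ with $\Delta\le\omega\le d$, fix an integer $s\ge1$, and let $q\to\infty$. All other parameters may depend on $q$ unless they are said to be fixed.

\begin{assumption}[Explicit or self-induced ridge]\label{ass}
For fixed $c_0,\delta>0$, either $\lambda\ge c_0$, or else $q\ge d^\delta$ and $\mu_{s'}\ge c_0$ for a fixed integer $s'\ge1/\delta+2s+3$.
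\end{assumption}

\begin{theorem}[Test error between the thresholds]\label{thm:between}
Let Assumption~\ref{ass} hold, and suppose that $n/n_s\to\infty$ and $n/n_{s+1}\to0$. Put $\lambda_s=\lambda+\sum_{\ell=s+1}^{q-s}\mu_\ell$. For each fixed $\eta>0$,
\[
\Big\|\hat f_\lambda-\frac{\Hop}{\Hop+\lambda_s/n}f_\star\Big\|_{L^2}^2=o_{\P}(1)\cdot\|y\|_{L^{2+\eta}}^2 .
\]
\end{theorem}

The hypotheses of \cite[Theorems 7 and 8]{MM} imply the second alternative in Assumption~\ref{ass}, and also $\sum_{\ell>q-s}\mu_\ell\to0$. For $2q<d$, those theorems are therefore contained in the cases $\Delta=1$, $\omega\in\{1,d\}$ of Theorem~\ref{thm:between}.

If $\Delta$ divides $\omega$, then $W\mathbf 1=(\omega/d)\mathbf 1$. For $S\in\cC_\ell$, the invariant function $d^{-1/2}\sum_jY_{S+j}$ then has eigenvalue $\xi_\ell r(S)\omega/d$. This is of order $1/n_\ell$ when $\mu_\ell\asymp1$ and $r(S)\asymp q$. Theorem~\ref{thm:between} thus gives the sample complexity $dq^{\ell-1}/\omega$ for overlapping pooling.

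We next describe the transition at $n\asymp n_s$. With $\sinc t=\sin(\pi t)/(\pi t)$, define
\[
p_\infty(t)=\sinc^2t,\qquad p_a(t)=\sum_{i\in\Z}\sinc^2(t+ai)\quad(1\le a<\infty).
\]
Put $\varpi_\infty=0$ and, writing $\{a\}$ for the fractional part,
\begin{equation}\label{eq:floor}
\varpi_a=1-\frac1{p_a(0)}=\frac{\{a\}(1-\{a\})}{a^2+\{a\}(1-\{a\})}.
\end{equation}
Let $\Pi_1$ be the unit mass at $1$, and let $\Pi_s(dv)=(1-v)^{s-2}dv/(s-2)!$ on $[0,1]$ for $s\ge2$.

\begin{theorem}[Test error at a threshold]\label{thm:critical}
Fix $h(t)=\sum_{\ell\ge0}h_\ell t^\ell$ with $h_\ell\ge0$, $\sum_{\ell\ge1}h_\ell\le1$ and $h_1,\ldots,h_s>0$. Fix $\lambda\ge0$. If $\lambda=0$, assume that $h$ is not a polynomial and that $q\ge d^\delta$ for a fixed $\delta>0$. Let
\[
f_\star(x)=d^{-1/2}\sum_{j\in\Z_d}g(x_{j+1},\ldots,x_{j+q_0})
\]
for a fixed centered function $g$, and put $F_\ell=\|\proj_\ell f_\star\|_{L^2}^2$, which is independent of $d$ for large $d$. Let the noise be independent of $x$, with a fixed law having a finite fourth moment. Suppose that $q,\omega,d/\omega\to\infty$ and $n/n_s\to\alpha\in(0,\infty)$, in one of the regimes
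\[
\text{\rm(a)}\ \ \Delta/q\to0,\ \text{where we set }a=\infty;\qquad\qquad
\text{\rm(b)}\ \ q/\Delta\to0\ \text{ and }\ \omega/\Delta\to a\in[1,\infty).
\]
Write $\cI[\Psi]=\int_{-a/2}^{a/2}\int\Psi\big(s!\,h_s\,v\,p_a(t)\big)\,\Pi_s(dv)\,dt$, and define $k>0$ and $\chi_\infty<1$ by
\begin{equation}\label{eq:limitfp}
\alpha=\frac{\lambda+\sum_{\ell>s}h_\ell}{k}+\cI\Big[u\mapsto\frac u{u+k}\Big],\qquad
\chi_\infty=\frac1\alpha\,\cI\Big[u\mapsto\frac{u^2}{(u+k)^2}\Big].
\end{equation}
Then, in probability,
\begin{equation}\label{eq:limit}
R+\sigma^2\to\frac1{1-\chi_\infty}\bigg\{\sigma^2+\sum_{\ell>s}F_\ell+\varpi_a\sum_{\ell\le s}F_\ell+\frac{(1-\varpi_a)\,k^2F_s}{(k+s!\,h_s\,p_a(0))^2}\bigg\}.
\end{equation}
In regime {\rm(b)} we also have $\inf_{f\in\cH}\|f_\star-f\|_{L^2}^2\ge(\varpi_a-o(1))\|f_\star\|_{L^2}^2$.
\end{theorem}

Theorems~\ref{thm:between} and~\ref{thm:critical} are proved in Appendix~\ref{app:pool}.

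\paragraph{Downsampling:} In regime (a) the limit is the same as for $\Delta=1$, which confirms the prediction of \cite{MM} down to the constants. In regime (b) with $a\notin\Z$ the prediction fails, although $\Delta\le\omega$. For instance $\varpi_{3/2}=1/10$, and no number of samples removes this error.

\paragraph{Overlapping and disjoint windows:} As $\alpha\to\infty$, \eqref{eq:limitfp} gives $k\asymp1/\alpha$. For finite $a$, the measure defining $\cI$ is finite, so $\chi_\infty\asymp\alpha^{-1}$. For $a=\infty$, the $t^{-2}$ tail of $\sinc^2$ gives $\alpha\chi_\infty\asymp k^{-1/2}$, so $\chi_\infty\asymp\alpha^{-1/2}$. The two architectures share their thresholds but amplify noise differently (Table~\ref{tab}).

\section{Discussion and Future Work}\label{sec:disc}

The spectrum found in \cite{MM} determines the learning curve of a one-layer convolutional kernel, including the transitions at which eigenvalues of different degrees mix. Our results have several limits. The exponent $c$ is not optimized, so the rate is weaker than the one known for concentrated features \cite{CM,MS}. The boundary case $2q=d$, allowed in \cite{MM}, is not treated. Interpolation is covered only when the tail mass $\tau$ is not too small. Correlated pixels, two-dimensional images and deeper kernels are natural next cases.

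\begin{thebibliography}{99}\small
\bibitem{BZ} Z.~Bai and W.~Zhou. Large sample covariance matrices without independence structures in columns. \emph{Statist. Sinica}, 2008.
\bibitem{bhatia} R.~Bhatia. \emph{Matrix Analysis}. Springer, 1997.
\bibitem{bietti} A.~Bietti. Approximation and learning with deep convolutional models: a kernel perspective. \emph{ICLR}, 2022.
\bibitem{BLM} S.~Boucheron, G.~Lugosi and P.~Massart. \emph{Concentration Inequalities}. Oxford, 2013.
\bibitem{burk} D.~Burkholder. Distribution function inequalities for martingales. \emph{Ann. Probab.}, 1973.
\bibitem{CBP} A.~Canatar, B.~Bordelon and C.~Pehlevan. Spectral bias and task-model alignment explain generalization in kernel regression and infinitely wide neural networks. \emph{Nat. Commun.}, 2021.
\bibitem{CM} C.~Cheng and A.~Montanari. Dimension free ridge regression. \emph{Ann. Statist.}, 2024.
\bibitem{FMPW} Z.~Fan, R.~Ma, E.~Paquette and Z.~Wang. Anisotropic local law for non-separable sample covariance matrices. arXiv:2602.17960.
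\bibitem{FCW} A.~Favero, F.~Cagnetta and M.~Wyart. Locality defeats the curse of dimensionality in convolutional teacher-student scenarios. \emph{NeurIPS}, 2021.
\bibitem{GMMM} B.~Ghorbani, S.~Mei, T.~Misiakiewicz and A.~Montanari. Linearized two-layers neural networks in high dimension. \emph{Ann. Statist.}, 2021.
\bibitem{HL} H.~Hu and Y.~M.~Lu. Universality laws for high-dimensional learning with random features. \emph{IEEE Trans. Inform. Theory}, 2023.
\bibitem{li} Z.~Li, R.~Wang, D.~Yu, S.~Du, W.~Hu, R.~Salakhutdinov and S.~Arora. Enhanced convolutional neural tangent kernels. arXiv:1911.00809.
\bibitem{LC} C.~Louart and R.~Couillet. A concentration of measure and random matrix approach to large dimensional robust statistics. arXiv:2006.09728.
\bibitem{inv} S.~Mei, T.~Misiakiewicz and A.~Montanari. Learning with invariances in random features and kernel models. \emph{COLT}, 2021.
\bibitem{MMM} S.~Mei, T.~Misiakiewicz and A.~Montanari. Generalization error of random feature and kernel methods: hypercontractivity and kernel matrix concentration. \emph{Appl. Comput. Harmon. Anal.}, 2022.
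\bibitem{MM} T.~Misiakiewicz and S.~Mei. Learning with convolution and pooling operations in kernel methods. \emph{NeurIPS}, 2022. arXiv:2111.08308.
\bibitem{MS} T.~Misiakiewicz and B.~Saeed. A non-asymptotic theory of kernel ridge regression: deterministic equivalents, test error, and GCV estimator. arXiv:2403.08938.
\bibitem{MW} F.~Mori and M.~Weber. The role of locality and weight sharing in convolutional neural networks. arXiv:2610.30118.
\bibitem{od} R.~O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge, 2014.
\bibitem{pin} I.~Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. \emph{Ann. Probab.}, 1994.
\bibitem{tropp} J.~Tropp. An introduction to matrix concentration inequalities. \emph{Found. Trends Mach. Learn.}, 2015.
\bibitem{xiao} L.~Xiao. Eigenspace restructuring: a principle of space and frequency in neural networks. \emph{COLT}, 2022.
\bibitem{XHMLP} L.~Xiao, H.~Hu, T.~Misiakiewicz, Y.~M.~Lu and J.~Pennington. Precise learning curves and higher-order scaling limits for dot product kernel regression. \emph{NeurIPS}, 2022. arXiv:2205.14846.
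\bibitem{zhang} R.~Zhang. Making convolutional networks shift-invariant again. \emph{ICML}, 2019.
\end{thebibliography}

\appendix

\section{Notations and standard inequalities}

We write $\|X\|_p$ for the $L^p$ norm of a random variable, $\|\cdot\|$ for Hilbert and operator norms, and $\|\cdot\|_F$, $\|\cdot\|_*$ for the Frobenius and trace norms. The constants $c,C$ may change from line to line. They are absolute except in Appendix~\ref{app:pool}. We use the following facts.
\begin{itemize}
\item \emph{Efron--Stein} \cite{BLM}. If $F$ is a function of independent variables and $F_i$ does not depend on the $i$-th one, then $\Var F\le\sum_i\E(F-F_i)^2$.
\item \emph{Hypercontractivity} \cite{od}. A polynomial $f$ of degree $\ell$ in independent uniform signs satisfies $\|f\|_p\le(p-1)^{\ell/2}\|f\|_2$ for $p\ge2$.
\item \emph{Martingale inequalities.} Real martingale differences satisfy $\E(\sum D_j)^4\le C\E(\sum D_j^2)^2$ \cite{burk}. Hilbert-valued ones with $\|D_j\|\le c_j$ satisfy $\P(\|\sum D_j\|\ge t)\le2\exp(-t^2/(2\sum c_j^2))$ \cite{pin}.
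\item \emph{Matrix Bernstein} \cite[Chapter 7]{tropp}. Let $X_i$ be independent, centered and self-adjoint, with $\|X_i\|\le b$, $\sum\E X_i^2\preceq V$ and $\|V\|\le v$. For $t\ge\sqrt v+b/3$,
\[
\P\Big(\Big\|\sum X_i\Big\|>t\Big)\le C(1+\Tr V/v)\exp\Big(-\frac{t^2}{2v+2bt/3}\Big).
\]
This extends to separable Hilbert spaces by finite-dimensional projection.
\item \emph{Trace functions} \cite{bhatia}. For symmetric matrices, $|\Tr\Psi(A)-\Tr\Psi(B)|\le\mathrm{Lip}(\Psi)\|A-B\|_*$. If $\Psi$ is concave, so is $A\mapsto\Tr\Psi(A)$.
\end{itemize}

\section{Moment estimates for convolutional features}\label{app:features}

For $1\le\ell\le q$, put $\ell^*=\min(\ell-1,q-\ell)$. Since $r(S)\le q-\ell+1$ on $\cC_\ell$,
\begin{equation}\label{eq:gamma}
\Tr H^S=\xi_\ell r(S)\le\gamma_\ell:=\frac{q-\ell+1}{\binom q\ell}=\frac{\ell^*+1}{\binom q{\ell^*}}\le(\ell^*+1)\Big(\frac{\ell^*}q\Big)^{\ell^*}.
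\end{equation}
The number $\gamma_\ell$ is nonincreasing as a function of $\ell^*$.

For $f$ in the span of the $Y_{S+j}$, write $f=\sum_jf_j$ with $f_j=\sum_S\<f,Y_{S+j}\>Y_{S+j}$. Thus $f_j$ is $x_j$ times a function of the preceding $q-1$ pixels. Split $\Z_d$ into two arcs of at most $\lceil d/2\rceil$ sites. Along each arc the $f_j$ are martingale differences, because the pixels involved do not wrap around the cycle. Hence
\begin{equation}\label{eq:burk}
\E f^4\le C\,\E\Big(\sum_jf_j^2\Big)^2 .
\end{equation}
For the same reason, for one pattern $S$ the $Y_{S+j}$ are independent signs along each arc. A function in a single block therefore satisfies
\begin{equation}\label{eq:khin}
\|f\|_p\le\sqrt{2p}\,\|f\|_2\qquad(p\ge2),
\end{equation}
whatever its degree.

\begin{lemma}[Fourth moments]\label{lem:four}
Every centered $f\in\cH$ satisfies
\[
\E f^4\le C\Big(\|f\|_2^4+\nu^{1/8}\|f\|_2^2\|f\|_{\cH}^2+e^{-\nu^{-1/16}}\|f\|_{\cH}^4\Big).
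\]
\end{lemma}

\begin{proof}
\textbf{Step 1. A Gram matrix.} Take $\|f\|_{\cH}\le1$, so that $f=\Hop^{1/2}v$ with $\|v\|_2\le1$. Then $f_j(x)$ is the inner product of $v$ with the vector $\sum_SY_{S+j}(x)\,\Hop^{1/2}Y_{S+j}$. These $d$ vectors have Gram matrix
\[
\Gamma_{jj'}(x)=\sum_SH^S_{jj'}Y_{S+j}(x)Y_{S+j'}(x).
\]
For every $x$, it follows from \eqref{eq:block} that
\[
f_j^2\le\Gamma_{jj}\le\nu,\qquad\sum_jf_j^2\le\|\Gamma\|\le\Tr\Gamma\le1 .
\]
The variables $f_j,f_{j'}$ are independent when their cyclic distance is at least $q$. So $\E(\sum f_j^2)^2\le\|f\|_2^4+2q\nu\|f\|_2^2$. By \eqref{eq:burk}, this proves the lemma if $q\le\nu^{-1/2}$ or $q$ is bounded by an absolute constant.

\textbf{Step 2. Large patches.} Now let $q>\nu^{-1/2}$ be large, and put $p=q^{1/8}\ge2$. Degrees $1$ and $q$ each consist of one block, to which \eqref{eq:khin} applies. We may thus retain only the degrees $2\le\ell\le q-1$, both in $f$ and in $\Gamma$.

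Fix $j\ne j'$. The variables $\zeta_i=x_{j-i}x_{j'-i}$, $0\le i<q$, are independent uniform signs, since each nonempty product of them is a nonconstant character. With $e_k$ the elementary symmetric polynomial, \eqref{eq:block} gives
\[
\Gamma_{jj'}=\zeta_0\sum_{t=0}^{q-1}W_{j+t,j'+t}\sum_\ell\xi_\ell\,e_{\ell-1}(\zeta_1,\ldots,\zeta_{q-1-t}).
\]
Let $a_t=\sum_\ell\xi_\ell\|e_{\ell-1}(\zeta_1,\ldots,\zeta_{q-1-t})\|_p$. By $W\succeq0$ and Cauchy--Schwarz,
\[
\|\Gamma_{jj'}\|_p^2\le\Big(\sum_ta_tW_{j+t,j+t}\Big)\Big(\sum_ta_tW_{j'+t,j'+t}\Big).
\]
Summing and using Minkowski's inequality, the off-diagonal part $\Gamma^\circ$ satisfies $\big\|\,\|\Gamma^\circ\|_F\big\|_p\le\sum_ta_t$.

On $i$ signs we have $|e_k|=|e_{i-k}|$. Hypercontractivity, and interpolation between $L^2$ and $L^\infty$, therefore give for $\ell-1\le i\le q-1$
\[
\|e_{\ell-1}(\zeta_1,\ldots,\zeta_i)\|_p\le\min\Big\{p^{\ell^*/2}\tbinom i{\ell-1}^{1/2},\ \tbinom i{\ell-1}^{1-1/p}\Big\}.
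\]
These $q-\ell+1$ binomial coefficients sum to $\binom q\ell$. By concavity,
\[
\sum_ta_t\le\sum_{\ell=2}^{q-1}\mu_\ell\min\big\{(p^{\ell^*}\gamma_\ell)^{1/2},\ \gamma_\ell^{1/p}\big\}.
\]
If $1\le\ell^*\le q^{1/4}$, then \eqref{eq:gamma} gives $p^{\ell^*}\gamma_\ell\le(2q^{-5/8})^{\ell^*}$. If $\ell^*>q^{1/4}$, it gives $\gamma_\ell^{1/p}\le q^{1/p}2^{-q^{1/8}}$. Thus $\sum_ta_t\le q^{-1/4}$ for large $q$. By Markov's inequality, $\|\Gamma\|\le\nu+eq^{-1/4}$ outside an event of probability $e^{-p}$. Consequently
\[
\E\Big(\sum_jf_j^2\Big)^2\le(\nu+e\nu^{1/8})\|f\|_2^2+e^{-\nu^{-1/16}},
\]
and \eqref{eq:burk} completes the proof.
\end{proof}

\begin{lemma}[Diagonal of a block kernel]\label{lem:diag}
Let $0\preceq B^S\preceq H^S$ for every pattern $S$. Put $b=\sum_S\|B^S\|_F^2$ and $Q=\sum_{S,j,j'}B^S_{jj'}Y_{S+j}Y_{S+j'}$. Then $\Var Q\le C\min(q^2b,\,b^{1/3})$.
\end{lemma}

\begin{proof}
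Call the number of triples $(S,j,j')$ with $(S+j)\triangle(S+j')=U$ the multiplicity of $U$. By Parseval and Cauchy--Schwarz, $\Var Q$ is at most $b$ times the largest multiplicity of a nonempty set.

Up to exchanging $j$ and $j'$, a triple is a pair $(T,T+t)$ with $T=S+j$ and $1\le t\le d/2$. Let $j_0=j+\min S$. Since $q+t<d$, both sets lie in $\{j_0,\ldots,j_0+d-2\}$. Hence $j_0$ starts a run of $U$, that is, a maximal arc contained in $U$. Cut the cycle at $j_0$ and encode sets as polynomials over $\mathbb F_2$. Then
\[
U(X)=(1+X^t)\,T(X),
\]
so $(j_0,t)$ determines $T$. There are at most $|U|\le2q$ choices of $j_0$. For each, there are at most $q-1$ pairs with $t<q$. There is at most one with $t\ge q$, since then $T=U\cap\{j_0,\ldots,j_0+q-1\}$. The multiplicity is thus at most $4q^2$, which proves the first bound.

Now count only patterns with at most three runs. The polynomial $P=(1+X)T$ has at most six terms, one of which is $1$. So $(1+X)U=(1+X^t)P$ has at most twelve terms, and there are at most six choices of $j_0$. Let $i\ge1$ be least such that $X^{it}$ is not a term of $P$. Then $i\le6$, and $X^{it}$ is a term of $(1+X)U$. This leaves at most $72$ values of $t$. The multiplicity among these patterns is therefore bounded by an absolute constant.

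All patterns with $\ell\le3$ or $\ell\ge q-2$ have at most three runs. The other degrees have $\ell^*\ge3$. By \eqref{eq:gamma} their blocks have norm at most $Cq^{-3}$, so they contribute at most $Cq^{-3}$ to $b$. Treating the two groups separately, and using $b\le1$,
\[
\Var Q\le Cb+Cq^2\min(b,q^{-3})\le Cb^{1/3}.\qedhere
\]
\end{proof}

\section{Generalization error of KRR}\label{app:risk}

\subsection{From moment estimates to the test error}

Let $\phi=\phi(x)$ take values in a separable Hilbert space, with $K=\E\phi\phi^\sT$ of finite trace. Let $n\ge4$, $\Lambda\ge\log n$ and $\eps\in[1/n,1]$. Consider the conditions
\begin{itemize}
\item[(F1)] $\big\|\,\|\phi-\E\phi\|^2\big\|_p\le p\Lambda$ for all $p\ge1$;
\item[(F2)] $\E\<v,\phi\>^4\le\Lambda\eps n\,\mathcal N(v)^2$ for all $v$, where $\mathcal N(v)=v^\sT Kv+\|v\|^2/n$;
\item[(F3)] $\Var\big(\phi^\sT(I+tnK)^{-1}\phi\big)\le\Lambda\eps/t$ for all $t\in(0,2]$.
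\end{itemize}
Define $m\in(0,1]$, $M$ and $\chi$ by
\begin{equation}\label{eq:m}
\frac1m-1=\Tr KM,\qquad M=(I+mnK)^{-1},\qquad\chi=m^2n\Tr(KM)^2 .
\end{equation}
The solution exists and is unique, because $m\Tr KM$ is continuous and nondecreasing in $m$ and vanishes at $0$. Let $z\in L^2$ be jointly distributed with $x$, take i.i.d.\ copies $(x_i,z_i)$, and set $\phi_i=\phi(x_i)$ and
\begin{equation}\label{eq:u}
w=\Big(I+\sum_{i\le n}\phi_i\phi_i^\sT\Big)^{-1}\Big(\sum_{i\le n}\phi_iz_i-nm\,\E[\phi z]\Big),\qquad u(x)=\<w,\phi(x)\>.
\end{equation}
In this appendix, $A\lesssim B$ means $A\le C\Lambda^CB$.

\begin{proposition}\label{prop}
Under {\rm(F1)--(F3)} we have $1-\chi\ge m\ge1/(4\Lambda)$. For every decomposition $z=z'+z''$ and every $\psi$ with $\|\psi\|_{L^2}\le1$,
\[
\E\Big[\Big|\,\|u\|_{L^2}-\sqrt{\tfrac\chi{1-\chi}}\,\|z\|_2\Big|+|\<\psi,u\>_{L^2}|\Big]\lesssim\eps^c\|z'\|_\infty+\|z''\|_2 .
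\]
\end{proposition}

\begin{proof}
Since $(\E\phi)(\E\phi)^\sT\preceq K$, we have $(\E\phi)^\sT M\E\phi\le1/(mn)$. So $1/m-1\le1/(mn)+\Lambda$, which gives $m\ge1/(4\Lambda)$. Also $\chi\le m\Tr KM=1-m$.

Call $X$ \emph{tame} if $\|X\|_p\le C_p\Lambda^{C_p}$ for every finite $p$. Call it \emph{negligible} if $\|X\|_p\le C_p\Lambda^{C_p}\eps^{c_p}$ for every finite $p$. Here $c_p,C_p>0$ depend only on $p$. By H\"older's inequality, a tame variable times a negligible one is negligible, and a tame $X$ with $\E|X|\lesssim\eps^c$ is negligible.

\medskip\noindent\textbf{Step 1. A priori bounds.} Let $G_N=(I+\sum_{i\le N}\phi_i\phi_i^\sT)^{-1}$, and let $\phi$ be independent of the sample. We claim that for $N\in\{n-2,n-1,n\}$ the variables
\[
\phi^\sT G_N\phi\qquad\text{and}\qquad\beta_N:=n\|K^{1/2}G_NK^{1/2}\|
\]
are tame. If $\bar\phi$ is the mean of $\phi_1,\ldots,\phi_N$, then $\bar\phi^\sT G_N\bar\phi\le1/N$. Thus $\phi^\sT G_N\phi\le2/N+2\|\phi-\bar\phi\|^2$, which is tame by (F1). Averaging over $\phi$ shows that $\beta_N/n$ is tame.

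Fix $p$. We may now assume that $n$ is large in terms of $p$. Put $b=1/(C_p\log n)$, $L=16e\Lambda(\log n)/b$ and $v_i=(NK+L)^{-1/2}\phi_i$. Then $\|v_i\|^2\le2/N+2\|\phi_i-\E\phi\|^2/L$. By (F1) with exponent $4\log n$, we get $\P(\|v_i\|^2>b)\le n^{-4}$, and hence $N\E[\|v_i\|^2;\|v_i\|^2>b]\le1/4$.

Apply matrix Bernstein to the centered versions of $v_iv_i^\sT\mathbf 1_{\|v_i\|^2\le b}$. We can take $V=bNK(NK+L)^{-1}$, which has $\|V\|\le b$ and $\Tr V\le Cbn$. For $C_p$ large, the sum has norm at most $1/4$ outside an event of probability $n^{-2p}$. Then $NK-\sum_{i\le N}\phi_i\phi_i^\sT\preceq(NK+L)/2$, and so $\beta_N\le2(2+L)$. The exceptional event contributes at most $\|\beta_N/n\|_{2p}$ to $\|\beta_N\|_p$. This proves the claim.

\medskip\noindent\textbf{Step 2. The leverage is nearly constant.} Put
\[
G=G_{n-1},\qquad\bar G=\E G,\qquad\rho=\phi_n^\sT G\phi_n,\qquad\bar\rho(x)=\phi(x)^\sT\bar G\phi(x).
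\]
Recall that $G_n=G-G\phi_n\phi_n^\sT G/(1+\rho)$. By the same identity, deleting sample $n-1$ changes $\rho$ by at most $\<v,\phi_{n-1}\>^2/n$, where $v=\sqrt nG_{n-2}\phi_n$. The variable $\mathcal N(v)\le(1+\beta_{n-2})\phi_n^\sT G_{n-2}\phi_n$ is tame. Efron--Stein conditionally on $x_n$, together with (F2), gives $\E(\rho-\bar\rho(x_n))^2\lesssim\eps$. Thus
\[
\zeta:=(1+\rho)^{-1}-(1+\bar\rho(x_n))^{-1}\quad\text{is negligible.}
\]

Let $\tilde K=\E[\phi\phi^\sT/(1+\bar\rho)]$. Taking expectations in $I=G_n+\sum_i\phi_i\phi_i^\sT G_n$ yields
\begin{equation}\label{eq:sc}
I=(I+n\tilde K)\bar G+\cE,\qquad\cE=\E[G_n-G]+n\E[\zeta\,\phi_n\phi_n^\sT G].
\end{equation}
For $A\in\{M,\bar G\}$ we have $0\preceq A\preceq I$ and $n\|K^{1/2}AK^{1/2}\|\lesssim1$, and $\phi^\sT A\phi$ is tame. It follows that $\sqrt n\|K^{1/2}v\|$ is tame for each of $v=A\phi_n$, $G\phi_n$, $AG\phi_n$. Since $\E_x|\<\phi,v\>\<\phi,v'\>|\le\|K^{1/2}v\|\|K^{1/2}v'\|$, the function $e_A(x)=\phi^\sT A\cE\phi$ satisfies $\E|e_A|\lesssim1/n+\|\zeta\|_2\lesssim\eps^c$.

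Put $D(x)=1/m-1-\bar\rho(x)$, so that $\tilde K-mK=m\E[\phi\phi^\sT D/(1+\bar\rho)]$. Multiply \eqref{eq:sc} on the left by $\bar G$ and by $M$, and use $\bar G=M(I+mnK)\bar G$. This gives
\[
n\phi^\sT\bar G\tilde K\bar G\phi\le\bar\rho+|e_{\bar G}|,\qquad
D=J+e_M+(\Tr KM-\phi^\sT M\phi),
\]
where, with primes denoting evaluation at an independent point,
\[
J=mn\,\E'\Big[(\phi^\sT M\phi')(\phi'^\sT\bar G\phi)\frac{D'}{1+\bar\rho'}\Big].
\]
By (F3) and Markov's inequality, $|e_{\bar G}|\le1$ and $|D-J|\le\eps^c$ outside a set of $x$ of probability $\lesssim\eps^c$. For such $x$, Cauchy--Schwarz gives
\[
\frac{J^2}{1+\bar\rho}\le Z:=m^2n\,\E'\Big[(\phi^\sT M\phi')^2\frac{D'^2}{1+\bar\rho'}\Big].
\]
Let $U^2=\E[D^2/(1+\bar\rho)]$. Since $mnMKM\preceq M$ and $D$ is tame, (F3) gives
\[
\E Z\le m\,\E\Big[\phi^\sT M\phi\,\frac{D^2}{1+\bar\rho}\Big]\le(1-m)U^2+C\Lambda^C\eps^c .
\]
The exceptional set contributes $\lesssim\eps^c$ to $U$, again because $D$ is tame. Hence $U\le\sqrt{1-m}\,U+C\Lambda^C\eps^c$, and so $U\lesssim\eps^c$. Thus $D$ is negligible, and
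\begin{equation}\label{eq:lev}
(1+\rho)^{-1}-m\quad\text{is negligible.}
\end{equation}

\medskip\noindent\textbf{Step 3. Linear statistics and the training objective.} Write $b_\psi=\E[\phi\psi]$ and $b_z=\E[\phi z]$. Cauchy--Schwarz gives $b_\psi b_\psi^\sT\preceq K$ and $b_zb_z^\sT\preceq\|z\|_2^2K$. For $a\in[0,1]$, let $w_N=G_N(\sum_{i\le N}\phi_iz_i-nab_z)$. For any $z\in L^2$,
\begin{equation}\label{eq:apriori}
\frac{\mathcal N(w_N)}{1+\beta_N}\le\frac1nw_N^\sT G_N^{-1}w_N\le\frac2n\sum_{i\le N}z_i^2+2\beta_N\|z\|_2^2 .
\end{equation}
Until Step 5, assume $|z|\le1$. Put $e=z_n-\phi_n^\sT w_{n-1}$ and $g_\psi=nb_\psi^\sT G\phi_n$, and define $g_z$ likewise. Both $\mathcal N(w_{n-1})$ and $\mathcal N(nGb_\psi)\le\beta_{n-1}^2+\beta_{n-1}$ are tame. Hence, by (F2),
\[
\E[e^2+g_\psi^2+g_z^2]\lesssim1,\qquad\E[e^4+g_\psi^4]\lesssim\eps n .
\]
Since $w_n-w_{n-1}=G\phi_ne/(1+\rho)$, Efron--Stein gives $\Var(b_\psi^\sT w_n)\le\E[g_\psi^2e^2]/n\lesssim\eps$. By exchangeability,
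\[
\E\,b_\psi^\sT w_n=\E\frac{g_\psi z_n}{1+\rho}-na\,b_\psi^\sT\bar Gb_z+\frac an\,\E\frac{g_\psi g_z}{1+\rho}.
\]
Now $\E[g_\psi z_n]=nb_\psi^\sT\bar Gb_z$, which has absolute value $\lesssim1$. So \eqref{eq:lev} gives
\begin{equation}\label{eq:lin}
\E|b_\psi^\sT w_n|\lesssim|m-a|+\eps^c .
\end{equation}

The vector $w_n$ attains the minimum in
\[
F=\frac1n\min_v\Big\{\sum_{i\le n}(z_i-\phi_i^\sT v)^2+2na\,b_z^\sT v+\|v\|^2\Big\}
=\frac1n\sum_{i\le n}z_i(z_i-\phi_i^\sT w_n)+a\,b_z^\sT w_n .
\]
Deleting the last sample lowers $nF$ by $e^2/(1+\rho)$, so $\Var F\lesssim\eps$. Also $z_n-\phi_n^\sT w_n=e/(1+\rho)$ and $\E[z_ne]=\|z\|_2^2-\E b_z^\sT w_{n-1}$, while $\E|b_z^\sT(w_n-w_{n-1})|\lesssim1/n$. By \eqref{eq:lev},
\[
\big|\E F-m\|z\|_2^2-(a-m)\E b_z^\sT w_n\big|\lesssim\eps^c .
\]
Applying \eqref{eq:lin} with $\psi=\E[z|x]$, we conclude that
\begin{equation}\label{eq:F}
\E\big|F-m\|z\|_2^2\big|\lesssim(m-a)^2+\eps^c .
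\end{equation}

\medskip\noindent\textbf{Step 4. The norm of $u$.} For $t\in[0,1]$, the features $(I+tnK)^{-1/2}\phi$ also satisfy (F1) and (F2). Their fixed point $m_t$ solves
\[
\frac1{m_t}-1=\frac1n\Tr T_t,\qquad T_t=nK\big(I+(t+m_t)nK\big)^{-1}.
\]
Steps 1--3 used (F3) only for $\phi^\sT M\phi$. For the new features this form is $\phi^\sT(I+(t+m_t)nK)^{-1}\phi$, which (F3) covers. So \eqref{eq:F} holds for them, uniformly in $t$.

Let $\chi_t=m_t^2\Tr T_t^2/n\le1-m_t$. Implicit differentiation gives $T_t'=-(1+m_t')T_t^2$ and $m_t'=\chi_t/(1-\chi_t)\in[0,1/m_t]$. Since $\|T_t\|\le1/m_t$, we get $|\chi_t'|\le2(1+2m_t')/m_t$. Hence $|m_t''|\lesssim1$.

Take $a=m_0=m$. After a change of variables, the objective for the new features is
\[
F(t)=\frac1n\min_v\Big\{\sum_{i\le n}(z_i-\phi_i^\sT v)^2+2nm\,b_z^\sT v+\|v\|^2+tn\,v^\sT Kv\Big\}.
\]
If $v_t$ is its minimizer, then $F'(t)=v_t^\sT Kv_t$ and $F''(t)=-2n\,v_t^\sT K(G_n^{-1}+tnK)^{-1}Kv_t$. In particular $F'(0)=\|u\|_{L^2}^2$ and $|F''(t)|\le2\beta_nF'(0)$, and the last bound is tame. Applying \eqref{eq:F} at $0$ and at $t$ gives
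\[
\E\Big|\,\|u\|_{L^2}^2-\frac\chi{1-\chi}\|z\|_2^2\Big|\lesssim t+\frac{\eps^c}t .
\]
Choose $t=\eps^{c/2}$ and use $|\sqrt A-\sqrt B|\le|A-B|^{1/2}$. Together with \eqref{eq:lin} for $a=m$, this proves the proposition when $z''=0$.

\medskip\noindent\textbf{Step 5. Unbounded labels.} The function $u$ is linear in $z$. By \eqref{eq:apriori} and Cauchy--Schwarz, the part due to $z''$ has expected $L^2$ norm $\lesssim\|z''\|_2$. Since $\chi/(1-\chi)\le4\Lambda$, the triangle inequality finishes the proof.
\end{proof}

To apply the proposition to KRR with $\lambda>0$, choose features with $\<\phi(x),\phi(x')\>=H(x,x')/\lambda$. Then \eqref{eq:m} is \eqref{eq:kappa} with $m=\lambda/(n\kappa)$, and the two definitions of $\chi$ agree. Moreover $\feff=\<\vartheta,\phi\>$, where $\vartheta$ minimizes $\E(y-\<\vartheta,\phi\>)^2+\|\vartheta\|^2/(mn)$. Its first-order condition is $\vartheta=nm\E[\phi z]$, with $z=y-\feff(x)$. Substituting in \eqref{eq:u} shows that
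\begin{equation}\label{eq:link}
u=\hat f_\lambda-\feff .
\end{equation}

\subsection{Proof of Theorem \ref{thm:main}}

Put $\theta=\eps/(n(n+q^2))$ and $\lambda_+=\lambda+\tau$. The theorem is empty when $\err\ge1$. We may therefore assume that $\eps\le(C'\Lambda)^{-C'}$ for any chosen absolute constant $C'$. In particular, $\eps^{1/4}\le\lambda_+/4$ and $2\log n\le\nu^{-1/16}$.

\medskip\noindent\textbf{Step 1. Splitting the spectrum.} Write $\Hop=\Hop_1+\Hop_2$, where $\Hop_2$ carries the eigenvalues that are at most $\theta$. Both parts are block diagonal, and $\tau=\Tr\Hop_2\le2$. Define
\[
\lambda_1=\lambda+\kappa\Tr\Hop_2(\Hop_2+\kappa)^{-1}.
\]
The pair $(\Hop_1,\lambda_1)$ has the same $\kappa$ as $(\Hop,\lambda)$. We mark the other quantities attached to it by the subscript $1$. From $n\kappa\ge\lambda_1\ge\lambda_+\kappa/(\kappa+\theta)$ we obtain
\begin{equation}\label{eq:klow}
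n\kappa\ge\lambda_+-n\theta\ge\lambda_+/2,\qquad0\le\lambda_+-\lambda_1\le\tau\theta/\kappa\le2n\theta\le\lambda_+/2 .
\end{equation}
Since $\feff-\feff_1=\kappa^{-1}\Hop_2(f_\star-\feff)$, it follows that
\begin{equation}\label{eq:close}
\|z_1-z\|_2=\|\feff-\feff_1\|_2\le(\theta/\kappa)\|z\|_2\lesssim\eps\|z\|_2,\qquad0\le\chi-\chi_1\le\theta/\kappa\lesssim\eps .
\end{equation}

\medskip\noindent\textbf{Step 2. Checking the conditions.} Let $\phi$ have coordinates $\sqrt{\sigma_i/\lambda_1}\,\psi_i(x)$. Here $(\sigma_i,\psi_i)$ are the eigenpairs of $\Hop_1$, chosen within blocks. The nonconstant blocks have total trace at most one.
\begin{itemize}
\item By \eqref{eq:khin} and Minkowski's inequality, $\|\,\|\phi-\E\phi\|^2\|_p\le4p/\lambda_1$.
\item The centered part of $\<v,\phi\>$ has squared $\cH$-norm at most $\|v\|^2/\lambda_1$. Lemma~\ref{lem:four} and $n^2e^{-\nu^{-1/16}}\le1$ give $\E\<v,\phi\>^4\le C(1+\nu^{1/8}n/\lambda_1+\lambda_1^{-2})\mathcal N(v)^2$.
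\item Up to an additive constant, $\lambda_1\phi^\sT(I+tnK)^{-1}\phi$ has the form in Lemma~\ref{lem:diag}, with $b\le\lambda_1/(tn)$. So the variance in (F3) is at most $C\lambda_1^{-5/3}(tn)^{-1/3}$.
\end{itemize}
Thus (F1)--(F3) hold with $(C\Lambda^2,\eps^{1/8})$ in place of $(\Lambda,\eps)$.

For $T\ge1$, the part of $z$ on which $|z|>T\|z\|_{2+\eta}$ has $L^2$ norm at most $T^{-\eta/2}\|z\|_{2+\eta}$. Apply Proposition~\ref{prop} to $z_1$, placing this part and $z_1-z$ in $z''$, and take $T$ to be a small negative power of $\eps$. With \eqref{eq:link} and \eqref{eq:close}, we get for the estimator $\hat f_1$ of the pair $(\Hop_1,\lambda_1)$
\begin{equation}\label{eq:head}
\E\Big[\Big|\,\|\hat f_1-\feff\|_{L^2}-\sqrt{\tfrac\chi{1-\chi}}\|z\|_2\Big|+|\<\psi,\hat f_1-\feff\>|\Big]\lesssim\eps^{c\eta}\|z\|_{2+\eta},\qquad\frac1{1-\chi}\lesssim1 .
\end{equation}

\medskip\noindent\textbf{Step 3. Restoring the tail.} Let $H_1,H_2$ be the kernels of $\Hop_1,\Hop_2$, and $\bH_1,\bH_2$ their matrices on the sample. Put $E=\bH_2+(\lambda-\lambda_1)I$. Since $\Tr\Hop_2^2\le2\theta$, Lemma~\ref{lem:diag} and \eqref{eq:klow} give
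\[
\E\|E\|_F^2\le n^2\Tr\Hop_2^2+n\Var H_2(x,x)+n(2n\theta)^2\le C\eps .
\]
So $\|E\|\le\eps^{1/4}\le\lambda_1/2$ with probability at least $1-C\eps^{1/2}$. We work on this event.

With $\mathbf y=(y_i)$, the coefficient vectors of $\hat f_\lambda$ and $\hat f_1$ are $\mathbf a=(\bH_1+\lambda_1+E)^{-1}\mathbf y$ and $\mathbf a_1=(\bH_1+\lambda_1)^{-1}\mathbf y$. They satisfy $\mathbf a-\mathbf a_1=-(\bH_1+\lambda_1)^{-1}E\mathbf a$, and hence $\|\mathbf a\|\le2\|\mathbf a_1\|$. The vector $\lambda_1\mathbf a_1$ consists of the training residuals of $\hat f_1$. The second inequality in \eqref{eq:apriori} therefore gives $\E\|\mathbf a_1\|^2\lesssim n\|z\|_2^2$.

If $\Phi$ has rows $\phi_i^\sT$, then
\[
\hat f_\lambda-\hat f_1=-\<\phi,G_n\Phi^\sT E\mathbf a\>+\sum_ia_iH_2(\cdot,x_i).
\]
The first term has squared $L^2$ norm at most $(\beta_n/n)\|E\|^2\|\mathbf a\|^2$. The second has squared norm at most $\theta\,\mathbf a^\sT\bH_2\mathbf a\le3\theta\|\mathbf a\|^2$, since $\|\bH_2\|\le\tau+\|E\|$. So the expectation of $\|\hat f_\lambda-\hat f_1\|_{L^2}$ over our event is $\lesssim\eps^{1/4}\|z\|_2$.

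Combining this with \eqref{eq:head} and Markov's inequality proves \eqref{eq:main1}. For \eqref{eq:main2}, apply \eqref{eq:main1} also with $\psi$ proportional to $f_\star-\feff$, and expand
\[
R+\sigma^2=\|z\|_2^2+\|\hat f_\lambda-\feff\|_{L^2}^2-2\<f_\star-\feff,\hat f_\lambda-\feff\>.
\]
Adjusting $c$ and $C$ completes the proof.\qed

\subsection{Proof of Theorem \ref{thm:general}}

We may assume $\eps\le1$. Let $\varphi$ be a feature map of the patch kernel, so that $\|\varphi\|\le1$. Take $\phi=\lambda^{-1/2}\sum_k(W^{1/2})_{\cdot k}\otimes\varphi(x_{(k)})$. Reveal the pixels in the order $1,\ldots,d$, and let $D_j$ be the Doob martingale differences of $\phi$. Only patches containing $j$ contribute to $D_j$. Hence $D_j$ depends only on pixels at cyclic distance less than $q$ from $j$, and
\[
\|D_j\|\le c_j:=2\lambda^{-1/2}\sum_{k=j}^{j+q-1}W_{kk}^{1/2},\qquad\sum_jc_j^2\le\frac{4q^2}\lambda,\qquad\max_jc_j^2\le\frac{4q^2\nu}\lambda .
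\]
We check (F1)--(F3) with $C\Lambda^C$ in place of $\Lambda$. Pinelis' inequality gives (F1). Burkholder's inequality, and independence at distance at least $2q$, give
\[
\E\<v,\phi\>^4\le C(v^\sT Kv)^2+Cq\max_jc_j^2\,\|v\|^2\,v^\sT Kv,
\]
which implies (F2).

For (F3), put $A=(I+tnK)^{-1}$ and $\phi_{<j}=\E\phi+\sum_{i<j}D_i$. Then
\[
\phi^\sT A\phi=(\E\phi)^\sT A\,\E\phi+2\sum_jD_j^\sT A\phi_{<j}+\sum_jD_j^\sT AD_j .
\]
The last sum has variance at most $4q\sum_jc_j^4\lesssim\nu$. The terms of the other sum are martingale differences, so its variance is $\sum_j\E(D_j^\sT A\phi_{<j})^2$. Split $\phi_{<j}$ into the increments at distance less than $2q$ from $j$ and a remainder. The first part has norm at most $4q\max_ic_i$ and contributes $\lesssim\nu$. The remainder is independent of $D_j$ and has second moment matrix at most $K$. It contributes at most $2\|AKA\|\sum_jc_j^2\lesssim1/(tn)$. This proves (F3).

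Proposition~\ref{prop} and \eqref{eq:link} now apply. Truncating $z$ and using Markov's inequality as above gives \eqref{eq:main1} and \eqref{eq:main2}.\qed

\section{Proofs for local pooling and downsampling}\label{app:pool}

Here constants may depend on the fixed parameters. We use two facts about $W_{\omega,1}$. First, any $\Delta$ consecutive shifts of $W_{\omega,\Delta}$ sum to $\Delta W_{\omega,1}$. Second, as computed in \cite{MM}, the eigenvalues of the circulant matrix $(d/\omega)W_{\omega,1}$ are
\begin{equation}\label{eq:fejer}
\Big(\frac{\sin\pi t_j}{\omega\sin(\pi t_j/\omega)}\Big)^2\le\min\Big(1,\frac1{4t_j^2}\Big),\qquad t_j=\frac{j\omega}d,\quad-\frac d2<j\le\frac d2 .
\end{equation}
Let $\Hop_{[\ell]}=\proj_\ell\Hop$. By \eqref{eq:Wbounds} and \eqref{eq:gamma},
\begin{equation}\label{eq:opl}
\|\Hop_{[\ell]}\|\le2(\omega/d)\gamma_\ell,\qquad\text{and in particular}\qquad\max_{\ell:\,\ell^*\ge s}\|\Hop_{[\ell]}\|\le C/n_{s+1}.
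\end{equation}

\subsection{Auxiliary results}

\begin{lemma}\label{lem:apply}
Let Assumption~\ref{ass} hold, with $n\to\infty$ and $n=O(n_{s+1})$, and fix $\eta\in(0,2]$. Then Theorem~\ref{thm:main} applies with $\err\to0$. Moreover $n\kappa\ge c$ and $\|z\|_{2+\eta}\le C\|y\|_{2+\eta}$.
\end{lemma}

\begin{proof}
We have $\log n=O(\log d)$. If $\lambda\ge c_0$, take $\eps=1/n+2/d$. Otherwise take $\eps=1/n+1/q$. By \eqref{eq:opl},
\[
n(n+q^2)\|\Hop_{[s']}\|=O\big(dq^{2s+1-s'}+q^{s+3-s'}\big)=O(q^{-2}).
\]
So for large $q$ we have $\tau\ge\mu_{s'}\ge c_0$, which also forces $\operatorname{rank}\Hop>n$. In both cases $\err\to0$, and \eqref{eq:klow} gives $n\kappa\ge c$.

Let $f\in\cH$ be homogeneous of degree $\ell\ge1$. Multiplying $f_j$ by $x_j$, or by the product of the pixels of $x_{(j)}$, gives a polynomial of degree $\ell^*$. By \eqref{eq:burk} and hypercontractivity, $\|f\|_4^2\le C\sum_j\|f_j\|_4^2\le C3^{\ell^*}\|f\|_2^2$. With \eqref{eq:opl}, this yields
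\[
\|\feff\|_4\le C\|f_\star\|_2\Big(1+\sum_{\ell=1}^q3^{\ell^*/2}\min(1,q^s\gamma_\ell)\Big).
\]
There are boundedly many terms with $\ell^*\le2s$. By \eqref{eq:gamma}, a term with $2s<\ell^*\le\sqrt q$ is at most $q^s(2\sqrt3/\sqrt q)^{\ell^*}$, and a term with $\ell^*>\sqrt q$ is at most $q^{s+1}(\sqrt3/2)^{\ell^*}$. The sum is therefore bounded, which proves the last claim.
\end{proof}

\begin{lemma}\label{lem:dim}
Fix an integer $i\ge1$. For all $\kappa>0$,
\[
\sum_{\ell:\,\ell^*<i}\Tr\Hop_{[\ell]}(\Hop_{[\ell]}+\kappa)^{-1}\le C\big(q^{i-1}+\sqrt{n_i/\kappa}\big).
\]
\end{lemma}

\begin{proof}
The average of $H^S$ over $\Delta$ consecutive shifts is $\xi_\ell r(S)W_{\omega,1}$. By concavity of the trace function and \eqref{eq:fejer},
\[
\Tr H^S(H^S+\kappa)^{-1}\le1+2\sum_{j\ge1}\min(1,J^2/j^2)\le1+4J,\qquad J^2=\frac{\gamma_\ell d}{4\omega\kappa}.
\]
Sum over patterns, using $|\cC_\ell|\le q^{\ell^*}$ and $\gamma_\ell\le Cq^{-\ell^*}$.
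\end{proof}

\subsection{Proof of Theorem \ref{thm:between}}

We may take $\eta\le2$. By Lemmas~\ref{lem:apply} and~\ref{lem:dim}, the constants and the degrees with $\ell^*<s$ contribute $O(n_s+\sqrt{nn_s})=o(n)$ to $\Tr\Hop(\Hop+\kappa)^{-1}$. The remaining degrees are $s+1\le\ell\le q-s$, and their eigenvalues are $o(\kappa)$ by \eqref{eq:opl}. So \eqref{eq:kappa} reads $n=(1-o(1))\lambda_s/\kappa+o(n)$. Hence $n\kappa/\lambda_s\to1$, and the same splitting gives $\chi\to0$.

It follows that $\|\Hop(\Hop+\kappa)^{-1}-\Hop(\Hop+\lambda_s/n)^{-1}\|\to0$. Now apply \eqref{eq:main1} and Lemma~\ref{lem:apply}.\qed

\subsection{Proof of Theorem \ref{thm:critical}}

For the kernel $t^i$, the masses $\mu_0,\ldots,\mu_q$ are nonnegative and sum to one, and $\mu_i=q(q-1)\cdots(q-i+1)/q^i\to1$. By dominated convergence, our kernel has $\sum_\ell|\mu_\ell-h_\ell|\to0$. So Assumption~\ref{ass} holds. Also $\|y\|_4$ is bounded, by hypercontractivity. By \eqref{eq:main2} and Lemma~\ref{lem:apply}, it remains to find the limits of $\chi$ and $\|f_\star-\feff\|_2^2$.

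\medskip\noindent\textbf{Step 1. Simplifying the blocks.} Put $\tilde W=W_{\omega,1}$ in regime (a), and $\tilde W=W_{\omega,\Delta}$ in regime (b). We claim that, uniformly in $S\in\cC_\ell$,
\begin{equation}\label{eq:approx}
\|H^S-\xi_\ell r(S)\tilde W\|_*=o(\xi_\ell q),\qquad\|H^S-\xi_\ell r(S)\tilde W\|=o(\xi_\ell q\omega/d).
\end{equation}
In regime (a), group the shifts in \eqref{eq:block} into sets of $\Delta$. The difference then lies between $\pm\xi_\ell\Delta W_{\omega,1}$, which gives both bounds.

In regime (b), write $\tilde W=\frac\Delta{d\omega}AA^\sT$, where the columns of $A$ are the indicators of the windows. Then $\|A\|_F^2=d\omega/\Delta$ and $\|A\|^2\le2\omega^2/\Delta$. Let $A^{(t)}$ be $A$ with its rows shifted by $t<q$. The matrix $A^{(t)}-A$ has entries in $\{0,\pm1\}$, with at most $2q$ nonzero entries per column and two per row. Its squared Frobenius norm is thus at most $2qd/\Delta$, and its squared operator norm at most $4q$. Hence $\|W^{(t)}-W\|_*\le C\sqrt{q/\omega}$ and $\|W^{(t)}-W\|\le C\sqrt{q\Delta}/d$. This proves \eqref{eq:approx}.

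\medskip\noindent\textbf{Step 2. The limiting spectrum.} In regime (a), the eigenvalues \eqref{eq:fejer} approach $p_\infty(t_j)$ locally uniformly and have an integrable majorant. In regime (b), put $a'=\omega/\Delta$. The matrix $A^\sT A$ is circulant, with entry $(\omega-|i|\Delta)_+$ at offset $i$. So, apart from zeros, the eigenvalues of $(d/\omega)\tilde W$ are
\[
\frac1{a'}\sum_{i\in\Z}\Big(1-\frac{|i|}{a'}\Big)_+\cos\frac{2\pi it_j}{a'}=p_{a'}(t_j),\qquad-\frac{a'}2<t_j\le\frac{a'}2,
\]
by Poisson summation. Evaluating the left side at $t_j=0$ gives \eqref{eq:floor}.

For $s\ge2$, exactly $\binom{q-r-1}{s-2}$ patterns in $\cC_s$ have $r(S)=r$, for $1\le r\le q-s+1$. For $s=1$ there is one pattern, with $r(S)=q$. Thus $q^{1-s}\sum_{S\in\cC_s}\delta_{r(S)/q}$ converges weakly to $\Pi_s$. Also $q^s\xi_s\to s!h_s$, and the $t_j$ have spacing $\omega/d\to0$. The trace norm errors in \eqref{eq:approx} sum to $o(1)$ over $\cC_s$. For every Lipschitz $\Psi$ with $\Psi(0)=0$, convergence of Riemann sums therefore gives
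\[
n_s^{-1}\Tr\Psi(n_s\Hop_{[s]})\to\cI[\Psi].
\]

Now fix $k'>0$ and consider $n_s^{-1}\Tr\Hop(\Hop+k'/n_s)^{-1}$. The constants and the degrees with $\ell^*<s-1$ contribute $o(1)$, by Lemma~\ref{lem:dim}. So does the degree $q-s+1$, because its mass tends to zero. By \eqref{eq:opl}, the degrees with $\ell^*\ge s$ contribute $\sum_{\ell>s}h_\ell/k'+o(1)$, and they contribute $o(1)$ to the corresponding squared trace. Both limits are continuous and decreasing in $k'$, the first strictly. Hence $n_s\kappa\to k$ and $\chi\to\chi_\infty$.

\medskip\noindent\textbf{Step 3. The invariant direction.} The target is a fixed finite combination of the functions $d^{-1/2}\sum_jY_{S+j}$, each with $r(S)/q\to1$. In its block, such a function is the vector $\mathbf e=\mathbf 1/\sqrt d$.

In regime (a), $(d/\omega)\tilde W\mathbf e=\mathbf e$. In regime (b), $A^\sT\mathbf e$ is a constant vector, and so an eigenvector of $A^\sT A$. The projection of $\mathbf e$ on the range of $A$ is therefore proportional to $\mathbf c=A\mathbf 1$. It is an eigenvector of $(d/\omega)\tilde W$ with eigenvalue $p_{a'}(0)$. Since $(d/\omega)\mathbf e^\sT\tilde W\mathbf e=1$, its squared norm is $1/p_{a'}(0)$. By \eqref{eq:approx}, in both regimes the spectral measure of $n_\ell H^S$ at $\mathbf e$ converges weakly to
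\begin{equation}\label{eq:spec}
\varpi_a\,\delta_0+(1-\varpi_a)\,\delta_{\ell!\,h_\ell\,p_a(0)}.
\end{equation}

We next show that, in regime (b), the mass near zero lies asymptotically in the null space. Let $\Omega$ be the set of sites $j$ such that $j,\ldots,j+q-1$ belong to exactly the same windows. It is $\Delta$-periodic and omits at most $2q$ sites per period. The range of $H^S$ is contained in the span of the columns of the $A^{(t)}$, $t<q$, and these matrices agree with $A$ on the rows in $\Omega$. Hence
\[
\operatorname{dist}(\mathbf e,\operatorname{range}H^S)^2\ge\min_v\|(\mathbf e-Av)\mathbf 1_\Omega\|^2=\min_{b\in\R}\|(\mathbf e-b\mathbf c)\mathbf 1_\Omega\|^2 .
\]
The equality follows by averaging $v$ over its cyclic shifts. The entries of $\mathbf c$ lie in $[1,a'+1]$, and $\Omega$ has density $1-o(1)$. The last minimum is thus $1-\<\mathbf e,\mathbf c\>^2/\|\mathbf c\|^2+o(1)=\varpi_a+o(1)$. Summing over patterns proves the final assertion of the theorem.

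\medskip\noindent\textbf{Step 4. The residual.} For a pattern of the target of degree $\ell$, the unfitted fraction is $\kappa^2\mathbf e^\sT(H^S+\kappa)^{-2}\mathbf e$. We read its limit from \eqref{eq:spec}.
\begin{itemize}
\item If $\ell>s$, then $n_\ell\kappa\to\infty$ and the limit is $1$.
\item If $\ell=s$, the limit is $\varpi_a+(1-\varpi_a)k^2/(k+s!h_sp_a(0))^2$.
\item If $\ell<s$, then $n_\ell\kappa\to0$ and $h_\ell>0$, so the upper limit is at most $\varpi_a$. The distance bound in Step 3 gives the matching lower limit in regime (b). In regime (a), $\varpi_a=0$.
\end{itemize}
Summing these fractions against the squared coefficients of $f_\star$ and substituting in \eqref{eq:main2} gives \eqref{eq:limit}.\qed

\end{document}
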